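# Prior-free clock auctions with optimal rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An intermediary who puts positive weight on profit faces single-unit buyers and sellers. Types are independent draws from two unknown regular distributions with continuous positive densities on compact intervals. Loertscher and Marx (2020) showed that a clock auction can be asymptotically optimal in this setting. We construct a deterministic, deficit-free clock auction that obtains a fraction $1-O(\bar q^{-1/2})$ of the Bayesian optimum in every such market, where $\bar q$ is the expected optimal quantity. No prior-free dominant-strategy mechanism has a guarantee of better order. When a market whose virtual types cross at an interior point with positive slopes is replicated, the same auction loses an explicit constant times $(1+o(1))\bar q^{1/3}(\log \bar q)^{2/3}$. In each such market this loss is the smallest possible, constant included, among clock auctions that have one clock per side and a worst-case loss of the optimal order.

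*JEL classification:* C72; D44; D47

*Keywords:* Rates of convergence; Spacings; Sequential testing

## 1. Introduction

A clock auction learns about demand and supply only from agents who leave it. This protects the privacy of those who trade and makes truthful bidding obviously dominant. It also makes learning costly, because an agent who has left cannot be recalled.

Loertscher and Marx (2020, Theorem 1 and Proposition 2) show that this cost is negligible in the limit. Their auction estimates virtual types from the spacings between exit prices. When a fixed regular market is replicated, the ratio of its payoff to the Bayesian optimum tends to one. However, a designer who does not know the distributions cannot tell from this result how large the market must be. Nor does the result distinguish among the many auctions that converge.

In this paper, we determine the cost of learning. We consider regular two-sided markets with continuous positive densities on compact supports, and a designer who puts weight $\alpha>0$ on profit. We construct one auction and prove three results.

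First, the auction obtains at least the fraction $1-C/\sqrt{\bar q}$ of the Bayesian optimum, where $\bar q$ is the expected optimal quantity and $C$ depends only on $\alpha$ (Theorem 1). This holds for all numbers of buyers and sellers and all regular distributions. The order cannot be improved, even with sealed bids (Proposition 1).

Second, suppose a market is replicated and its virtual types cross at an interior point with positive slopes. Then the auction's loss has order $\bar q^{1/3}(\log\bar q)^{2/3}$, and we find the constant (Theorem 2). Without any change, the auction also handles crossings at which both virtual types behave like a power $\beta>1/2$.

Third, no clock auction with one clock per side and a worst-case loss of square-root order does asymptotically better in any of these markets (Theorem 3). This remains true if the auction randomizes or is designed for that particular market.

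The idea behind the construction is to test the sign of the marginal virtual surplus. Regularity alone bounds the lower tails of normalized spacings, which lets us control premature stopping uniformly over distributions. The exact constant requires more: the buyers' exits and the sellers' exits must be tested separately against a common shadow price.

This paper builds most directly on Loertscher and Marx (2020), from whom we take the model and the link between spacings and virtual types. Their 2018 working paper characterizes the Bayesian optimal clock auction. Loertscher and Marx (2023) obtain asymptotic optimality in asset markets, and Loertscher and Mezzetti (2021) obtain asymptotic efficiency with multi-unit traders. For the objective of efficiency, McAfee's (1992) auction loses at most the least valuable trade, and Theorem 1 is a counterpart for profit. The incentive properties of clock auctions are due to Li (2017) and Milgrom and Segal (2020).

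Segal (2003) and Baliga and Vohra (2003) construct asymptotically optimal sealed-bid mechanisms, and Segal also studies their rates. Feldman et al. (2025) and *Tight Approximation Bounds for Clock Auctions* (2026) study approximation factors in general allocation problems. Sornwanee (2026) studies a single-object clock auction with a known distribution. Monotone price paths also arise in Chen (2021) and Jia et al. (2024), where new observations arrive in every period. We know of no earlier matching bounds on the loss of prior-free clock auctions relative to the Bayesian optimum.

Several tools come from statistics. Our first test is a cumulative sum test in the manner of Page (1954). Comparing regular distributions with Pareto distributions is a known device (see Schweizer and Szech, 2019). Proposition 1 is a two-point argument of the kind that Huang et al. (2018) use for pricing. Theorem 3 uses a change of measure as in Lai and Robbins (1985), and its logarithm is akin to the cost of adaptation in Brown and Low (1996).

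Section 2 gives the setup. Section 3 defines the auction and states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2. Setup

There are $n$ buyers with unit demands and $m$ sellers with unit capacities. Let $N=\min\{n,m\}$. Values and costs are independent draws from $F$ and $G$, which have continuous positive densities $f$ and $g$ on $[\underline v,\overline v]$ and $[\underline c,\overline c]$. We write $v_{(j)}$ for the $j$-th highest value and $c_{[j]}$ for the $j$-th lowest cost. The designer knows bounds on the types but does not know $F$ or $G$. In every mechanism, equal numbers of buyers and sellers trade.

### 2.1. Bayesian optimality

The designer maximizes $\alpha$ times expected profit plus $1-\alpha$ times expected social surplus, where $\alpha\in(0,1]$ is fixed. The weighted virtual types are

$$\Phi(v)=v-\alpha\frac{1-F(v)}{f(v)},\qquad \Gamma(c)=c+\alpha\frac{G(c)}{g(c)}.$$

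We call $(F,G)$ *regular* if $\Phi$ and $\Gamma$ are nondecreasing. This holds whenever the unweighted virtual types are increasing. Define

$$D_j=\Phi(v_{(j)})-\Gamma(c_{[j]}),\qquad V_j=\sum_{i\le j}D_i,\qquad q^*=\#\{j\le N:D_j\ge0\},\qquad V^*=V_{q^*}.$$

By Myerson (1981) and Myerson and Satterthwaite (1983), the payoff $W$ of an incentive compatible, individually rational mechanism is at most the expected virtual surplus of its traders. In a regular market, the Bayesian optimum is therefore $W^*=\mathbb E V^*$. We let $\bar q=\mathbb E q^*$ and assume that $\bar q>0$.

The *loss* of a mechanism is $W^*-W$. If it makes $q$ trades, its loss is at least the expectation of

$$V^*-V_q=\sum_{j\le q}D_j^-+\sum_{j>q}D_j^+ . \tag{1}$$

### 2.2. Clock auctions

A *clock auction* has one rising price for all buyers and one falling price for all sellers. Exit is irreversible. The movement of the clocks and the decision to stop may depend on past exits and on randomization. The auction ends with equal numbers of active buyers and sellers, who trade at the clock prices. Agents follow their obviously dominant strategies and exit at their types.

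Our auction removes agents from the long side and then removes one pair at a time. It passes through *states* $j=N-1,\dots,0$. In state $j$, there are $j$ active pairs, and the prices and margin are

$$p^B_j=v_{(j+1)},\qquad p^S_j=c_{[j+1]},\qquad M_j=p^B_j-p^S_j .$$

Let $\mathcal F_j$ be the information in the exit prices up to state $j$. It grows as $j$ falls. It remains only to specify the state $\tau$ in which the auction stops.[^1]

Given $\mathcal F_j$, the active types are independent draws from the truncated distributions. Moreover, $\mathbb E[\Phi(v)\mid v\ge p]=\alpha p+(1-\alpha)\mathbb E[v\mid v\ge p]\geq p$, and symmetrically for sellers. Hence

$$W=\mathbb E V_\tau\qquad\text{and}\qquad \mathbb E[V_j\mid\mathcal F_j]\ge jM_j. \tag{2}$$

[^1]: The auction belongs to the class $\mathcal C_{\phi,\gamma,\tau}$ of Loertscher and Marx (2020). Let their buyer and seller functions equal the clock prices in states where we stop. Elsewhere, shift these functions apart until the target prices lie outside the bounds on types.

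## 3. Clock auctions with optimal rates

### 3.1. Spacings under regularity

Let $A=\lceil4/\alpha\rceil$. For $j>A$, the step from state $j$ to state $j-1$ reveals

$$Z^B_j=(\alpha j-1)(p^B_{j-1}-p^B_j),\qquad Z^S_j=(\alpha j-1)(p^S_j-p^S_{j-1}),\qquad X_j=\frac{Z^B_j+Z^S_j}{M_j^+}.$$

A ratio with denominator zero is $+\infty$. When $\alpha=1$ and $M_j>0$, the step changes profit by the proportion $(X_j-1)/j$.

The analysis also uses quantities that the designer does not observe. For $j\ge1$, let

$$d^B_j=\mathbb E[\Phi(v_{(j)})\mid\mathcal F_j],\qquad d^S_j=\mathbb E[\Gamma(c_{[j]})\mid\mathcal F_j],\qquad d_j=d^B_j-d^S_j .$$

For $j>A$, let $\xi^B_j$, $\xi^S_j$ and $\xi_j$ denote $Z^B_j$, $Z^S_j$ and $Z^B_j+Z^S_j$, each divided by its conditional mean given $\mathcal F_j$.

**Lemma 1.** *Let $(F,G)$ be regular.*

*(a) As $j$ falls, $d^B_j$ weakly rises and $d^S_j$ weakly falls. For $j>A$,*
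$$d^B_j=p^B_j-\mathbb E[Z^B_j\mid\mathcal F_j],\qquad d^S_j=p^S_j+\mathbb E[Z^S_j\mid\mathcal F_j].$$

*(b) For $j>A$, $\lambda>0$ and $\xi\in\{\xi^B_j,\xi^S_j,\xi_j\}$,*
$$\mathbb E[e^{\lambda(1-\xi)}\mid\mathcal F_j]\le\exp\Big(\frac{\alpha j}{\alpha j-2}\cdot\frac{\lambda^2}{2}\Big)\le e^{\lambda^2},\qquad \mathbb E[e^{-\lambda\xi}\mid\mathcal F_j]\le\frac4{3\lambda}.$$

**Proof.** See the Appendix.

The identities in (a) are conditional versions of Lemma 1 in Loertscher and Marx (2020). When $M_j>0$, they give

$$X_j=\rho_j\xi_j,\qquad\text{where }\rho_j=1-d_j/M_j .$$

Thus $\rho_j>1$ means that the next pair has negative expected virtual surplus and should be removed.

### 3.2. The auction

In a state $j\le A$, the auction stops if $M_j>0$ or $j=0$. In a state $j>A$, it stops if one of the following tests fires.

**The drawdown test** fires if, for some $w\in\{1,\dots,N-1-j\}$,

$$\sum_{i=j+1}^{j+w}\Big(1+\frac A{\sqrt i}-X_i\Big)\ge\sqrt j. \tag{3}$$

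**The local tests.** There is one test for each integer $\ell\ge2$. Let $h=2^\ell$. A *batch* is a set of steps $I=\{j+1,\dots,j+h\}$ such that $j$ is a multiple of $h$, $A<j\le h^2$, and $j+h\le N-1$. This batch is completed in state $j$. For a shadow price $z\in\mathbb R$, define

$$u^B_I(z)=\frac1{\sqrt h}\Big[\sum_{i\in I}\Big(1-\frac{Z^B_i}{(p^B_i-z)^+}\Big)\Big]^+,\qquad u^S_I(z)=\frac1{\sqrt h}\Big[\sum_{i\in I}\Big(1-\frac{Z^S_i}{(z-p^S_i)^+}\Big)\Big]^+ .$$

The first statistic is evidence that the marginal virtual value exceeds $z$. The second is evidence that the marginal virtual cost is below $z$. Let $\chi(u)=((u^+)^2-8\log\ell)^+$.

Test $\ell$ is *armed* by the first batch over which the average of $X_i$ is at most $1+\ell/\sqrt h$. It then *examines* the next $\ell^2$ batches, or as many as remain. It fires in a state $j$ that completes one of these if

$$\inf_{z\in\mathbb R}\ \sum_I\big[\chi(u^B_I(z))+\chi(u^S_I(z))\big]\ \ge\ \log(j/h)+12\log\ell, \tag{4}$$

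where the sum is over the batches examined so far.

We call this auction $\mathcal C^*$. It is deterministic and prior-free. No test can fire until some $X_i$ is finite, so $\mathcal C^*$ never runs a deficit. The next lemma says that it rarely stops much too early.

**Lemma 2.** *Let $\zeta_J=(\rho_\tau-1)^+\mathbf 1\{J\le\tau<2J\}$. There are constants $C$ and $J_0>A$, depending only on $\alpha$, such that in every regular market*
$$\mathbb E\zeta_J^p\le CJ^{-(p+1)/4}\qquad\text{for all integers }J\ge J_0\text{ and all }p\in[1,3].$$

**Proof.** See the Appendix.

### 3.3. A guarantee for every regular market

**Theorem 1.** *There is a constant $C$, depending only on $\alpha$, such that for all $n$ and $m$ and all regular $(F,G)$, the payoff of $\mathcal C^*$ satisfies*
$$W\ge\Big(1-\frac C{\sqrt{\bar q}}\Big)W^* .$$

**Proof.** See the Appendix.

Thus $\mathcal C^*$ is asymptotically optimal along every sequence of regular markets with $\bar q\to\infty$. The distributions may change along the sequence, the two sides may grow at different rates, and the share of agents who trade may vanish. Because $W^*\le(\overline v-\underline c)\bar q$, the loss is also at most $C(\overline v-\underline c)\sqrt N$.

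**Proposition 1.** *There is $c_0>0$, depending only on $\alpha$, with the following property. For all large $n=m$ and every prior-free, dominant-strategy incentive compatible, ex post individually rational mechanism, some regular pair of distributions on $[0,1]$ has $\bar q\ge c_0n$, $W^*\geq c_0n$ and $W\le(1-c_0/\sqrt{\bar q})W^*$.*

**Proof.** See the Appendix.

### 3.4. The exact loss in large markets

Now fix a regular market and consider its $\eta$-fold replica, which has $\eta n$ buyers and $\eta m$ sellers. Suppose that there are interior points $v^*$ and $c^*$ with

$$n(1-F(v^*))=mG(c^*)\qquad\text{and}\qquad\Phi(v^*)=\Gamma(c^*)=z^* .$$

Let $k=\eta n(1-F(v^*))$. Define $v(t)$ and $c(t)$ as the prices that reduce this quantity by the proportion $t$:

$$1-F(v(t))=(1-t)(1-F(v^*)),\qquad G(c(t))=(1-t)G(c^*).$$

Write $t^{\langle\beta\rangle}=\operatorname{sgn}(t)|t|^\beta$. The market has a *crossing of order $\beta$* if there are $\kappa_B,\kappa_S>0$ such that, as $t\to0$,

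$$\Delta_B(t)\equiv\Phi(v(t))-z^*\sim\kappa_Bt^{\langle\beta\rangle},\qquad \Delta_S(t)\equiv z^*-\Gamma(c(t))\sim\kappa_St^{\langle\beta\rangle}.$$

In that case $\bar q\sim k$. Let $\kappa=\kappa_B+\kappa_S$, $\sigma_B=v^*-z^*>0$ and $\sigma_S=z^*-c^*>0$, and define

$$\Psi_K(y)=\int_{-\infty}^K\left[\frac{((\kappa_Bs^{\langle\beta\rangle}-y)^+)^2}{\sigma_B^2}+\frac{((\kappa_Ss^{\langle\beta\rangle}+y)^+)^2}{\sigma_S^2}\right]ds,\qquad \Lambda=\min_y\Psi_1(y)>0 .$$

By scaling, $\min_y\Psi_K(y)=K^{2\beta+1}\Lambda$ for $K>0$. Finally, let

$$T=\Big(\frac{\log k}{(2\beta+1)\Lambda k}\Big)^{1/(2\beta+1)},\qquad R=\frac{\kappa}{\beta+1}\,kT^{\beta+1}. \tag{5}$$

Asymptotically, $R$ is the loss from giving up the proportion $T$ of the optimal trades.

**Theorem 2.** *In every regular market with a crossing of order $\beta>1/2$, the loss of $\mathcal C^*$ is $(1+o(1))R$ as $\eta\to\infty$.*

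**Theorem 3.** *Fix a regular market with a crossing of order $\beta>1/2$, and let $\frac12\le\gamma<\frac{\beta+1}{2\beta+1}$. Consider any sequence of clock auctions whose loss in the $\eta$-fold replica is at most $\eta^{\gamma+o(1)}$, uniformly over regular distributions with the same supports as $F$ and $G$. In the fixed market,*
$$\liminf_{\eta\to\infty}\frac{W^*-W}{R}\ \ge\ \big(2\beta+2-(4\beta+2)\gamma\big)^{\frac{\beta+1}{2\beta+1}} .$$
*In particular, if $\gamma=1/2$, the loss is at least $(1-o(1))R$.*

**Intuition.** Consider $\beta=1$ and $\gamma=1/2$. Until the clocks reach the crossing, the true market closely resembles one in which marginal virtual surplus stays near $-k^{-1/3}$ for a long time. Stopping in that market costs about $k^{2/3}$. An auction that keeps its guarantee can afford this only with probability about $k^{-1/6}$. It must therefore continue until the log likelihood ratio between the two markets reaches $\frac16\log k$, which happens at $t=T$. The local test with $h\approx k^{2/3}$ fires at about that point. Both theorems are proved in the Appendix.

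In the leading case the constant has a closed form.

**Corollary 1.** *Suppose that, in a regular market, $\Phi$ and $\Gamma$ have positive derivatives at the interior points $v^*$ and $c^*$. Let $\kappa_B=\sigma_B\Phi'(v^*)/\alpha$ and $\kappa_S=\sigma_S\Gamma'(c^*)/\alpha$. Then the loss of $\mathcal C^*$ is*
$$(1+o(1))\,\frac{(\sigma_B\sqrt{\kappa_B}+\sigma_S\sqrt{\kappa_S})^{4/3}}{2(\kappa_B+\kappa_S)}\;k^{1/3}(\log k)^{2/3}.$$
*No sequence of clock auctions with worst-case loss at most $\eta^{1/2+o(1)}$, in the sense of Theorem 3, has a smaller constant.*

**Proof.** The crossing has order one. For $-\kappa_S\le y\le\kappa_B$,
$$\Psi_1(y)=\frac{(\kappa_B-y)^3}{3\kappa_B\sigma_B^2}+\frac{(\kappa_S+y)^3}{3\kappa_S\sigma_S^2}.$$
The function $\Psi_1$ is convex, and minimizing gives $\Lambda=\kappa^3/[3(\sigma_B\sqrt{\kappa_B}+\sigma_S\sqrt{\kappa_S})^2]$. Substitute into (5). ∎

For example, with $\alpha=1$, $n=m$ and types uniform on $[0,1]$, the constant is $1/8$.

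### 3.5. Discussion

The proof of Theorem 1 remains valid if the local tests are deleted, so the drawdown test alone delivers that guarantee. The local tests are needed only for Theorem 2. Their thresholds are chosen for asymptotic sharpness, and we make no claim about their performance in small markets.

Theorem 3 concerns auctions with one clock per side that are robust over all regular distributions. It does not cover personalized clocks, and an auction that gives up robustness may do better in particular markets. When $\alpha<1$, both lower bounds use distributions whose weighted virtual types are monotone but whose unweighted ones need not be. We also do not treat the one-sided, multi-group and non-monotone variants discussed by Loertscher and Marx (2020).

## 4. Conclusions

In regular two-sided markets, a clock auction can match the worst-case order of loss of any prior-free dominant-strategy mechanism. Among single-clock-per-side designs that do so, one auction is asymptotically best in every market with a crossing of order $\beta>1/2$. It remains open to find the best constant in Theorem 1, and to determine how much personalized clocks can improve on Theorem 3.

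## Appendix. Proofs

We write $C$ for positive constants that may change from line to line. Through the proof of Proposition 1, they depend only on $\alpha$. Afterwards, they may also depend on the initial market and on other fixed constants, but not on $\eta$. All statistics are defined along the whole sequence of states, whether or not the auction has stopped.

**Proof of Lemma 1.** We treat buyers. Sellers are symmetric after negating costs. Given $\mathcal F_j$,

$$1-F(v_{(j)})=(1-F(p^B_j))\,U^{1/j},\qquad U\text{ uniform on }[0,1]. \tag{6}$$

For fixed $U$, the right side falls as $j$ falls, so $d^B_j$ rises. Also,

$$\mathbb E\Big[\frac{1-F(v_{(j)})}{f(v_{(j)})}\Bigm|\mathcal F_j\Big]=j\int_{p^B_j}^{\overline v}\Big(\frac{1-F(x)}{1-F(p^B_j)}\Big)^jdx=j\,\mathbb E[v_{(j)}-p^B_j\mid\mathcal F_j].$$

This proves (a).

For (b), let $Q(y)=F^{-1}(1-y^{-\alpha})$ for $y\geq1$. The derivative of $x\mapsto xQ(1/x)$ is $\Phi(Q(1/x))$, which is nonincreasing. Hence this function is concave, and so is its perspective $Q$.

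Put $a=\alpha j>4$ and $\Xi=(a-1)(U^{-1/a}-1)$. This variable has mean one, variance $\omega=a/(a-2)\in[1,2]$, and density at most $4/3$. By (6), given $\mathcal F_j$, we have $\xi^B_j=\psi(\Xi)$ for a bounded, increasing, concave function $\psi$ with $\psi(0)=0$ and $\mathbb E\psi(\Xi)=1$.

There is therefore a point $x_0=\psi(x_0)$ such that $\psi(x)\ge x$ below $x_0$ and $\psi(x)\le x$ above it. For a differentiable convex function $\varphi$,

$$\varphi(x)-\varphi(\psi(x))\ge\varphi'(\psi(x))(x-\psi(x))\ge\varphi'(x_0)(x-\psi(x)).$$

Taking expectations gives $\mathbb E[\varphi(\xi^B_j)\mid\mathcal F_j]\le\mathbb E\varphi(\Xi)$. The same holds for $\xi^S_j$. It also holds for $\xi_j$, which is a convex combination of the two with $\mathcal F_j$-measurable weights.

It thus suffices to prove (b) for $\Xi$. The second bound follows from the bound on the density. For the first, we use Lemma 2 of Hoeffding (1963), due to Bennett: if $Y\le1$ has mean zero and variance $\omega$, then for $\lambda>0$,

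$$\mathbb Ee^{\lambda Y}\le\frac{\omega e^\lambda+e^{-\lambda\omega}}{1+\omega}.$$

The logarithm of the right side vanishes at zero, as does its derivative. Its second derivative is $(1+\omega)^2\pi(1-\pi)$ for some $\pi\ge\omega/(1+\omega)\ge1/2$, and so is at most $\omega$. Take $Y=1-\Xi$. ∎

By Lemma 1(b) and Chernoff's bound, the average $\bar\xi$ of any $w$ fixed consecutive terms $\xi_i$ satisfies, for $\varepsilon,s>0$,

$$\Pr(\bar\xi\le1-\varepsilon)\le e^{-w\varepsilon^2/4},\qquad \Pr(\bar\xi\le s)\le(4s)^w. \tag{7}$$

**Proof of Lemma 2.** Take $J$ large. Suppose the auction stops in a state $j\in[J,2J)$ with $\rho_j>1$. For $i>j$ we have $d_i\le d_j<0$ and $M_i\le M_j$. Hence

$$X_i\ge\rho_j\xi_i\qquad\text{for all }i>j. \tag{8}$$

We bound the contribution to $\mathbb E\zeta_J^p$ of each test that can end the auction.

**Part 1: The drawdown test.** Let $b=1+A/\sqrt J\le2$. Let $P(x)$ be the probability that this test ends the auction in a state $j\in[J,2J)$ with $\rho_j>b(1+x)$. We claim that

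$$P(x)\le C(x\sqrt J)^{-4}\qquad\text{for all }x>0. \tag{9}$$

On the event in question, (3) and (8) give a $w$ such that

$$\sum_{i=j+1}^{j+w}\xi_i\le\frac{w-\sqrt J/2}{1+x}. \tag{10}$$

In particular, $w\ge\sqrt J/2$. If $x>7$, then (7) gives $P(x)\le J\sum_{w\ge\sqrt J/2}(4/(1+x))^w$, which implies (9).

If $x\le7$, put $\varepsilon=x/8$ and define

$$H_{N-1}=0,\qquad H_{i-1}=(H_i+1-\xi_i-\varepsilon)^+ .$$

Then (10) implies $H_j\ge\sqrt J/16$. Let $\varphi(y)=e^{\varepsilon y/2}-1-\varepsilon y/2\geq0$. Since $\varphi(y^+)\le\varphi(y)$, Lemma 1(b) with $\lambda=\varepsilon/2$ gives

$$\mathbb E[\varphi(H_{i-1})\mid\mathcal F_i]\le e^{-\varepsilon^2/4}\varphi(H_i)+\varepsilon^2/2 .$$

It follows that $\mathbb E\varphi(H_i)\le4$ for all $i$. It also follows that $\varphi(H_i)+(i-J)\varepsilon^2/2$ is a nonnegative supermartingale as $i$ falls from $\min\{2J,N-1\}$ to $J$. The maximal inequality for such supermartingales yields

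$$P(x)\le\frac{4+J\varepsilon^2/2}{\varphi(\sqrt J/16)}\le C\,\frac{1+Jx^2}{(x\sqrt J)^6}.$$

This proves (9) when $x\sqrt J\ge1$, and otherwise (9) is trivial. Integrating (9), the drawdown test contributes at most $CJ^{-p/2}\le CJ^{-(p+1)/4}$.

**Part 2: Local test $\ell$.** This test matters only if $J\le h^2$. So $\ell$ is large, and $\epsilon\equiv\ell/\sqrt h\le1/2$. For a batch $I$, define

$$\nu^B_I=\frac1{\sqrt h}\sum_{i\in I}(1-\xi^B_i),$$

and define $\nu^S_I$ and $\nu_I$ in the same way from $\xi^S_i$ and $\xi_i$.

We first bound the probability that the test fires in some state $j\ge J$ with $d_j<0$. On that event, choose $z\in[d^B_j,d^S_j]$. For $i>j$, Lemma 1(a) gives $\mathbb E[Z^B_i\mid\mathcal F_i]\ge(p^B_i-z)^+$. Therefore $u^B_I(z)\le(\nu^B_I)^+$ for every completed batch, and likewise for sellers. These bounds do not involve $z$. So (4) implies

$$\Theta\equiv\sum_{I\text{ examined}}\big[\chi(\nu^B_I)+\chi(\nu^S_I)\big]\ge\log(J/h)+12\log\ell .$$

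Given the history at the start of a batch, $\nu^B_I$ and $\nu^S_I$ are independent. By Lemma 1(b), each exceeds $x>0$ with probability at most $e^{-x^2/(2\omega)}$, where now $\omega=1+1/\ell$. Let $\lambda=\frac12-\frac1\ell$, so that $2\omega\lambda\le1-1/\ell$. Then the conditional mean of $e^{\lambda\chi(\nu^B_I)}$, and that of its seller counterpart, is at most

$$1+\ell^{-4/\omega}\frac{2\omega\lambda}{1-2\omega\lambda}\le1+\ell^{-2}.$$

Whether a batch is examined is determined before it starts, and at most $\ell^2$ batches are examined. Hence $\mathbb Ee^{\lambda\Theta}\le e^2$. Because $(J/h)^{1/\ell}\le2$, Markov's inequality bounds the probability by

$$e^2(h/J)^\lambda\ell^{-12\lambda}\le C\ell^{-5}\sqrt{h/J}. \tag{11}$$

Next we bound the size of $\zeta_J$. Applying (8) to the arming batch $I$ gives $\rho_j\bar\xi_I\le1+\epsilon$. If $\bar\xi_I\ge1-\epsilon$, then $\zeta_J\le4\epsilon$. By (11) and $h\ge\sqrt J$, this case contributes at most

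$$C\epsilon^p\ell^{-5}\sqrt{h/J}\le C\ell^{-2}h^{-(p-1)/2}J^{-1/2}\le C\ell^{-2}J^{-(p+1)/4}.$$

If $\bar\xi_I<1-\epsilon$, then $\zeta_J^p\le8\bar\xi_I^{-3}$. There are at most $h$ batches, and (7) gives $\mathbb E\bar\xi_I^{-6}\le C$ for each. By Cauchy–Schwarz and (7), this case contributes at most $Che^{-\ell^2/8}\le C\ell^{-2}h^{-2}\le C\ell^{-2}/J$. Summing over $\ell$ completes the proof. ∎

**Proof of Theorem 1.** Since $W\ge0$, we may assume that $\bar q\ge2J_0$. Let $\theta=(q^*-1)^+$. This is a stopping state, because for $j\ge1$ we have $\theta\ge j$ exactly when $D_{j+1}\ge0$. By (2),

$$W^*-W=\mathbb E[V^*-V_\theta]+\mathbb E[V_\theta-V_\tau;\tau<\theta]+\mathbb E[V_\theta-V_\tau;\tau>\theta].$$

We bound each term by $CW^*/\sqrt{\bar q}$.

**Part 1: The last trade.** Deleting one agent lowers $q^*$ by at most one, and leaves it unchanged unless the agent is among the $2q^*$ traders. The Efron–Stein inequality therefore gives $\operatorname{Var}q^*\le2\bar q$. So $\Pr(q^*\le\bar q/2)\le8/\bar q$.

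Both $V^*$ and $q^*$ rise with values and fall with costs. By Harris's inequality, which says that increasing functions of independent variables are nonnegatively correlated,

$$\mathbb E[V^*;q^*\le\bar q/2]\le\frac{8W^*}{\bar q},\qquad\text{and hence}\qquad\mathbb E\Big[\frac{V^*}{\sqrt{1+q^*}}\Big]\le\frac{CW^*}{\sqrt{\bar q}}. \tag{12}$$

(For both inequalities, see Boucheron et al., 2013, Chapters 2 and 3.) Since $V^*-V_\theta\le V^*/\max\{q^*,1\}$, this bounds the first term.

**Part 2: Stopping late.** Suppose that $\tau<\theta$. For $\tau<i\le\theta$, we have $d_i\ge D_{i+1}\ge0$ and, almost surely, $M_i>0$. The rule for small states then implies $\tau\ge A$, and we have $\rho_i\le1$. The event $\{\tau<i\le\theta\}$ belongs to $\mathcal F_i$, so

$$\mathbb E[V_\theta-V_\tau;\tau<\theta]=\mathbb E\sum_{\tau<i\le\theta}M_i(1-X_i). \tag{13}$$

Put $y_i=1+A/\sqrt i-X_i$. The drawdown test did not fire in state $\tau+1$. Thus every sum $y_{\tau+1}+\dots+y_{\tau+w}$ is at most

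$$1+\frac{A}{\sqrt{\tau+1}}+\sqrt{\tau+1}\le3\sqrt\tau .$$

The weights $M_i$ are positive and decreasing in $i$, so summation by parts gives

$$\sum_{\tau<i\le\theta}M_iy_i\le3\sqrt\tau M_\tau\le3\sqrt\theta M_\theta+3\sum_{\tau<i\le\theta}\sqrt i\,(M_{i-1}-M_i).$$

On $\{\tau<i\le\theta\}$,

$$3\sqrt i\;\mathbb E[M_{i-1}-M_i\mid\mathcal F_i]=\frac{3\sqrt i\,\rho_iM_i}{\alpha i-1}\le\frac{AM_i}{\sqrt i}.$$

In expectation, the last sum is therefore absorbed by the terms $A/\sqrt i$ in $y_i$. So (13) is at most $3\mathbb E[\sqrt\theta M_\theta;\theta\ge1]$. By (2), this is at most $3\mathbb E[V^*/\sqrt\theta;\theta\ge1]$, and (12) applies.

**Part 3: Stopping early.** On $\{\theta<\tau<\bar q/2\}$ we have $q^*\leq\bar q/2$. By (2), $V_\tau$ has nonnegative expectation on this event. So the event contributes at most $8W^*/\bar q$.

Since $d_i\ge d_\tau$ for $i\le\tau$, the remaining contribution is

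$$\mathbb E\Big[\sum_{\theta<i\le\tau}(-d_i);\ \tau\ge\bar q/2\Big]\le\mathbb E[\tau M_\tau(\rho_\tau-1)^+;\tau\ge\bar q/2]\le\sum_J2\,\mathbb E[JM_J^+\zeta_J], \tag{14}$$

where $J$ ranges over the numbers $2^s\lceil\bar q/2\rceil\le N-1$ with $s=0,1,\dots$

To bound $M_J$, let $\bar M(y)=F^{-1}(1-y/n)-G^{-1}(y/m)$ for $0<y\le N$. Post the two prices in this expression and ration at random. The numbers $K_B$ and $K_S$ of willing buyers and sellers are independent binomial variables with mean $y$. By Cauchy–Schwarz,

$$\mathbb E\min\{K_B,K_S\}\ge\mathbb E\frac{K_BK_S}{K_B+K_S}\ge\frac{(\mathbb EK_BK_S)^2}{\mathbb E[K_BK_S(K_B+K_S)]}\ge\frac{y^2}{2(1+y)},$$

where the middle fraction is zero if $K_B=K_S=0$. Social surplus is at least profit, so $\bar M(y)\le2W^*(1+y)/y^2$.

Now let $x=\min\{n(1-F(p^B_J)),\,mG(p^S_J)\}$ and $u=6x/J$. Then $M_J\le\bar M(x)$, and so

$$JM_J^+\le84\,W^*\max\{1,u^{-2}\}.$$

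A union bound over sets of $J$ agents gives $\Pr(x\le y)\le2(ey/J)^J$. Hence $\Pr(u\le s)\le2(s/2)^J$ and $\mathbb E[u^{-4};u<1]\le C2^{-J}$. By Cauchy–Schwarz and Lemma 2 with $p=1$ and $p=2$,

$$\mathbb E[JM_J^+\zeta_J]\le CW^*/\sqrt J .$$

Summing in (14) completes the proof. ∎

**Flattening.** Both lower bounds use the following construction. Take a level $z$ and interior points $v_1<v_2$. Let $\omega$ be a continuous nondecreasing function that is zero up to $v_1$ and one from $v_2$ on. Define

$$\tilde\Phi=\min\{\Phi,z\}+\omega\cdot(\Phi-z)^+,\qquad 1-\tilde F(v)=\exp\Big(-\int_{\underline v}^v\frac{\alpha\,dx}{x-\tilde\Phi(x)}\Big).$$

The function $\tilde\Phi$ is continuous, nondecreasing and at most $\Phi$, and it is the virtual value of $\tilde F$. Above $v_2$, the density $\tilde f$ is a constant multiple of $f$. So $\tilde F$ is regular and has a continuous positive density on the same support.

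We call this *flattening $F$ at $z$ up to $v_1$*. Symmetrically, flattening $G$ at $z$ down to $c_1$ gives $\tilde\Gamma=\max\{\Gamma,z\}$ above $c_1$.

**Proof of Proposition 1.** Start from uniform distributions on $[0,1]$. Their virtual types cross at the level $1/2$ and the quantile $u^*=1/(2+2\alpha)$. Flatten $G$ at $1/2$ down to $u^*/2$. Obtain $F_+$ and $F_-$ by flattening $F$ at $1/2+\delta$ and $1/2-\delta$ up to $1-u^*/2$, using the same fixed function $\omega$.

For small $\delta$, there are fixed $0<u_1<u_2$ such that, under $F_\pm$,

$$D_j=\pm\delta\quad\text{for all }j\in[u_1n,u_2n]$$

with probability $1-o(1)$. The densities $f_+$ and $f_-$ are bounded away from zero and differ by $O(\delta)$. So the Kullback–Leibler divergence between the two type profiles is $O(n\delta^2)$.

Take $\delta$ to be a small multiple of $n^{-1/2}$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Let $\mathcal E$ be the event that the mechanism makes at least $(u_1+u_2)n/2$ trades. Then $\Pr_+(\mathcal E^c)+\Pr_-(\mathcal E)\ge1/2$. By (1), the loss in one of the two markets is at least $n\delta/C\geq\sqrt n/C$.

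In both markets $W^*\le n$. Moreover, $\bar q$ and $W^*$ are at least $n/C$, because with high probability a fixed fraction of the $D_j$ exceed a fixed positive number. ∎

**A common approximation.** From now on, $N$ refers to the replica. Let

$$\Delta=\Delta_B+\Delta_S,\qquad t_i=1-i/k,\qquad r=k^{-1/2}\log k .$$

Extend $v(\cdot)$ and $c(\cdot)$ as constants beyond their domains. Let $\mathcal G_0$ be the event that, for all $i\le N$,

$$v(t_i-r)\le v_{(i)}\le v(t_i+r)\quad\text{and}\quad c(t_i+r)\le c_{[i]}\le c(t_i-r).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr(\mathcal G_0^c)\le Ce^{-(\log k)^2/C}$. On $\mathcal G_0$, we have $\Delta(t_i-r)\le D_i\le\Delta(t_i+r)$. Hence, on $\mathcal G_0$, if $t\to0$ and $t/r\to\infty$,

$$\sum_{i>k(1-t)}D_i^+=(1+o(1))\frac{\kappa}{\beta+1}\,kt^{\beta+1}. \tag{15}$$

Because $\beta>1/2$, we have $T/r\to\infty$.

**Proof of Theorem 3.** Fix $K>0$ with $K^{2\beta+1}<2\beta+2-(4\beta+2)\gamma$. Let $\mathcal E$ be the event that the auction ends with the buyer price below $v(KT)$ and the seller price above $c(KT)$.

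On $\mathcal E^c\cap\mathcal G_0$, at most $k(1-KT+r)+1$ pairs trade. If $\Pr(\mathcal E)\to0$, then (1) and (15) show that the loss is at least $(K^{\beta+1}-o(1))R$. Letting $K$ rise to its bound then proves the theorem. It remains to show that $\Pr(\mathcal E)\to0$.

**Part 1: An alternative market.** Let $y^*$ minimize $\Psi_K$. Put

$$z=z^*+y^*T^\beta,\qquad \delta=k^{-\beta/(2\beta+1)}=o(T^\beta).$$

Flatten $F$ at $z-\delta$ up to $v(1/2)$, and flatten $G$ at $z$ down to $c(1/2)$. Denote probabilities in this market by $\widetilde{\Pr}$. In it, a pair $j$ with $v_{(j)}\le v(1/2)$ and $c_{[j]}\ge c(1/2)$ has virtual surplus at most $-\delta$.

On $\mathcal E$, all buyers above $v(KT)$ and all sellers below $c(KT)$ trade. The number of such pairs that trade is therefore at least the smaller of two counts: the buyers in $(v(KT),v(1/2)]$ and the sellers in $[c(1/2),c(KT))$.

The flattened densities are uniformly bounded away from zero on these intervals. So both counts exceed $k/C$, except with exponentially small probability. The assumed guarantee and (1) now imply

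$$\widetilde{\Pr}(\mathcal E)\le\frac{k^{\gamma+o(1)}}{k\delta}=k^{\gamma-\frac{\beta+1}{2\beta+1}+o(1)}. \tag{16}$$

**Part 2: The likelihood ratio.** The event $\mathcal E$ depends only on the designer's randomization and on the censored types $\min\{v_i,v(KT)\}$ and $\max\{c_i,c(KT)\}$. Let $\mathcal L$ be the log likelihood ratio of the censored types, with the true market in the numerator.

The flattened hazard rate is $1+e(v)$ times the true one, where

$$e(v)=-\frac{\Phi(v)-\tilde\Phi(v)}{v-\tilde\Phi(v)}.$$

On $[\underline v,v(KT)]$, the function $e$ vanishes below $v(-CT)$ and tends to zero uniformly. A buyer with value $v$ contributes

$$-\log(1+e(v))\,\mathbf 1\{v<v(KT)\}+\int_{\underline v}^{\min\{v,v(KT)\}}\frac{e(x)f(x)}{1-F(x)}\,dx$$

to $\mathcal L$. In the true market, the mean of this contribution is $\int(e-\log(1+e))f=(\frac12+o(1))\int e^2f$. Its second moment is at most $C\int e^2f$. These integrals run up to $v(KT)$. Sellers are symmetric.

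Substitute $v=v(sT)$, so that $\eta nf(v)\,dv=kT\,ds$, and use $v-\tilde\Phi(v)\to\sigma_B$. Summing over all agents gives

$$\mathbb E\mathcal L=\tfrac12kT^{2\beta+1}(\Psi_K(y^*)+o(1))=\frac{K^{2\beta+1}+o(1)}{4\beta+2}\log k,\qquad\operatorname{Var}\mathcal L=O(\log k).$$

Choose $x$ strictly between $K^{2\beta+1}/(4\beta+2)$ and $\frac{\beta+1}{2\beta+1}-\gamma$. By Chebyshev's inequality and (16),

$$\Pr(\mathcal E)\le\Pr(\mathcal L>x\log k)+k^x\,\widetilde{\Pr}(\mathcal E)\to0 .\qquad∎$$

**Proof of Theorem 2.** The lower bound follows from Theorems 1 and 3 with $\gamma=1/2$. For the upper bound, we bound the two sums in (1) with $q=\tau$.

Choose $\ell$ so that $h\le k^{2\beta/(2\beta+1)}<2h$. Put $\epsilon=\ell/\sqrt h$ and $T_1=\epsilon^{1/\beta}$. Since $\beta>1/2$, for large $k$ we have $N\le h^2$ and

$$r\ll\frac hk,\qquad\frac{kT}h\asymp\ell^{\frac1{2\beta+1}},\qquad\sqrt h\,T^\beta\asymp\ell^{\frac\beta{2\beta+1}},\qquad\frac{kT_1}h\asymp\ell^{1/\beta}\ll\ell^2 . \tag{17}$$

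In particular, $T\ll T_1$.

**Part 1: A good event.** The densities are bounded above and away from zero. By (6), $\xi^B_i$ is therefore at most $C$ times an exponential variable that is independent of $\mathcal F_i$, and the same holds for $\xi^S_i$. So for each batch $I$ and each $\nu\in\{\nu^B_I,\nu^S_I,\nu_I\}$, Chernoff's bound gives

$$\Pr(|\nu|>x)\le2e^{-x^2/C}\qquad\text{for }0\le x\le\sqrt h. \tag{18}$$

Let $\mathcal G$ be the event on which $\mathcal G_0$ holds, $\Pr(\mathcal G_0^c\mid\mathcal F_i)\le1/k$ for all $i$, and all the variables $|\nu|$ of test $\ell$ are at most $\ell/2$. By Markov's inequality, (18) and union bounds, $\Pr(\mathcal G^c)=O(k^{-2})$. Thus $\mathcal G^c$ contributes $o(1)$ to the loss. On $\mathcal G$,

$$\Delta_B(t_i-r)-C/k\le d^B_i-z^*\le\Delta_B(t_i+r)+C/k, \tag{19}$$

and the same bounds hold for $z^*-d^S_i$ with $\Delta_S$. We work on $\mathcal G$ from now on.

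**Part 2: Too many trades.** On bounded sets, $|t|^\beta/C\le|\Delta(t)|\le C|t|^\beta$. Let $s=(\tau/k-1)^+$. Then $\sum_{i\le\tau}D_i^-\le Ck(s+r)^{\beta+1}$.

If $s<h/k$, this is $o(R)$. If $s\ge h/k$, then (19) and $M_\tau\le\overline v-\underline c$ give $\rho_\tau-1\ge s^\beta/C$. The sum is then at most $Ck(\rho_\tau-1)^p$, with $p=1+1/\beta<3$.

Apply Lemma 2 with $J=\lceil k\rceil,2\lceil k\rceil,\dots$ The expected contribution is at most

$$o(R)+Ck^{\frac12-\frac1{4\beta}}=o(R),$$

because $R\ge k^{\frac12-\frac1{4\beta+2}}/C$.

**Part 3: When test $\ell$ is armed.** By (19), there is $C_1$ such that every step with $t_i\le-C_1T_1$ has $X_i\ge(1+2\epsilon)\xi_i$. A batch of such steps has an average $X_i$ of at least $(1+2\epsilon)(1-\epsilon/2)>1+\epsilon$. So it does not arm the test.

On the other hand, if $|t_i|=O(T)$, then $M_i\to\sigma_B+\sigma_S$ and $\rho_i=1+O(T^\beta)=1+o(\epsilon)$. A batch of such steps satisfies the arming condition.

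Together with (17), this shows that for any fixed $Y'$ and $C_2$ and all large $k$, the test examines every batch whose steps satisfy $-Y'T\le t_i\le C_2T_1$.

For such a batch and $z=z^*+o(1)$, we have $p^B_i-z\to\sigma_B$. Let

$$\pi=\min_{i\in I}\frac{d^B_i-z}{p^B_i-z}<1 .$$

By Lemma 1(a), $1-Z^B_i/(p^B_i-z)\ge\pi+(1-\pi)(1-\xi^B_i)$. Therefore

$$u^B_I(z)\ge\sqrt h\,\pi^+-|\nu^B_I|, \tag{20}$$

and symmetrically for sellers. Note also that $u^B_I$ is nonincreasing in $z$ and $u^S_I$ is nondecreasing in $z$.

**Part 4: A crude bound on delay.** Take a batch with $C_2T_1/2\le t_i\le C_2T_1$, where $C_2$ is a large constant. By (19) and (20), both $u^B_I(z^*)$ and $u^S_I(z^*)$ are at least $\ell/2$.

By monotonicity, for every $z$ one of $u^B_I(z)$ and $u^S_I(z)$ is at least $\ell/2$. This batch alone then satisfies (4). Hence $\tau\ge k(1-C_2T_1)$, and by (15),

$$\sum_{i>\tau}D_i^+\le\ell^CR\qquad\text{on }\mathcal G. \tag{21}$$

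**Part 5: The sharp bound on delay.** Fix $K>1$. Choose $Y$ so large that the buyer term of $\Psi_K(-Y)$ and the seller term of $\Psi_K(Y)$ both exceed $K^{2\beta+1}\Lambda$. Choose $Y'$ so that the integrand of $\Psi_K(y)$ vanishes when $s<-Y'$ and $|y|\le Y$.

Consider the $O(\ell)$ batches whose steps satisfy $-Y'T\le t_i\le KT$. Let $\mathcal H$ be the event that $|\nu^B_I|$ and $|\nu^S_I|$ are at most $\log\ell$ for all of them. By (18), $\Pr(\mathcal H^c)\le C\ell e^{-(\log\ell)^2/C}$. In view of (21), the event $\mathcal G\setminus\mathcal H$ contributes $o(R)$.

On $\mathcal G\cap\mathcal H$, take one of these batches, completed in a state $j$ with $t_j=sT$. By (17), (19) and (20),

$$\chi\big(u^B_I(z^*+yT^\beta)\big)\ge hT^{2\beta}\left[\frac{((\kappa_Bs^{\langle\beta\rangle}-y)^+)^2}{\sigma_B^2}-o(1)\right],$$

uniformly over these batches and over $|y|\le Y$. The corresponding bound holds for sellers.

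The points $s$ are spaced $h/(kT)\to0$ apart, so summing over batches gives Riemann sums. For $|y|\le Y$, the sum in (4) is thus at least $kT^{2\beta+1}(\Psi_K(y)-o(1))$. For $|y|>Y$, we use monotonicity in $z$ and the choice of $Y$. When the last of these batches is completed, the left side of (4) is therefore at least

$$kT^{2\beta+1}\big(K^{2\beta+1}\Lambda-o(1)\big)=\frac{K^{2\beta+1}-o(1)}{2\beta+1}\log k .$$

The right side of (4) is $(1+o(1))(\log k)/(2\beta+1)$. Since $K>1$, the test has fired by then, and so $\tau\ge k(1-KT)$.

By (15), $\sum_{i>\tau}D_i^+\le(K^{\beta+1}+o(1))R$ on $\mathcal G\cap\mathcal H$. Letting $K\downarrow1$ completes the proof. ∎
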